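# Sparse Blind Deconvolution of Quantized Inputs from Polylogarithmically Many Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Multichannel sparse blind deconvolution asks for an unknown filter of length $n$, given its circular convolutions with $p$ unknown sparse inputs. When a constant fraction of the input entries is nonzero, existing polynomial-time guarantees need polynomially many channels. Qu, Li and Zhu raised the question of whether polylogarithmically many suffice. We show that they do when the inputs are quantized, as in the Bernoulli–Rademacher model and the finite-precision Bernoulli–Gaussian model. For every invertible real filter, $O(\log n)$ channels give the Fourier phase modulo $\pi$ exactly, in deterministic polynomial time. Combining this with a rough second-moment estimate, we exactly recover every filter with at most $n/2$ taps and condition number $\kappa$ from $O(\kappa^6\log^4 n)$ channels. For filters of full length, we give a classical algorithm for a uniformly random unit filter. We also give a quantum algorithm for every filter of prime-power length, which is polynomial for dyadic lengths under Weber's class number conjecture. Finally, one unquantized Bernoulli–Gaussian channel suffices when the filter is rational. All the algorithms require observations accurate to polynomially many bits.

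## 1 Introduction

In microscopy, seismology and communications, a device with an unknown response often records several unknown sparse signals. Learning the response from these recordings alone is called multichannel sparse blind deconvolution. The observations are

$$y_i=a\circledast x_i\in\mathbb R^n,\qquad i=1,\dots,p, \tag{1}$$

where $\circledast$ is circular convolution and $a$ is an invertible filter. Each entry of each input $x_i$ is nonzero with probability $\theta$. The goal is to find $a$, up to the unavoidable signed shift, from few channels and in polynomial time.

The existing guarantees come from optimizing a sparsity-promoting loss over inverse filters. The linear program of Wang and Chi [20] uses $O(n\log^4n)$ channels, provided $\theta=O(n^{-1/2})$ and the filter is close to an impulse. For constant $\theta$, Li and Bresler [16] use $\tilde O(n^9)$ channels with Bernoulli–Rademacher inputs. With Bernoulli–Gaussian inputs, Qu, Li and Zhu [17] use $\tilde O(n^5)$ channels, and Shi and Chi [18] use $\tilde O(n^{4.5})$. These last three bounds also involve the eighth power of the condition number. The recent work [21] treats the different model in which the inputs share their support.

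On the basis of experiments, Qu, Li and Zhu [17, Section 1 and Remark 1] suggested that $\operatorname{polylog}(n)$ channels might suffice for exact recovery. There is reason to doubt that moment methods can achieve this. In independent component analysis, low-degree polynomials need about $n^2$ samples [2], whereas (1) supplies only $np$ shifted samples.

Lattice reduction is known to bypass such barriers in several noiseless problems with discrete unknowns [1, 7, 9, 22]. The work closest to ours is the attack of Gentry and Szydlo [12] on an NTRU signature scheme. It recovers an integer filter from the ideal that the filter generates and from its *exact* autocorrelation, which is obtained by averaging a long transcript. A few channels give only a rough autocorrelation. However, the quotient of a signal by its time reversal has a known autocorrelation, a fact used in [3, 10] to halve the dimension of ideal lattice problems. We show that this quotient and a rough autocorrelation together are enough.

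**Contributions.**

(i) For quantized inputs and every invertible filter, we compute the Fourier phase modulo $\pi$ from $O(\log n)$ channels (Theorem 2).

(ii) We prove exact recovery in the four settings below. Each allows any constant density $\theta\le 1/2$.

| Inputs | Filter | Channels | Algorithm |
|---|---|---|---|
| quantized | any with at most $n/2$ consecutive taps | $O(\kappa^6\log^4n)$ | classical (Theorem 5) |
| quantized | uniform on the unit sphere | $O(\log n)$ | classical (Theorem 8) |
| quantized | any, with $n$ a prime power | $O(\log^4n)$ | quantum, polynomial in $n$ and a class number (Theorem 9) |
| Bernoulli–Gaussian | any with rational entries | $1$ | classical (Theorem 10) |

The results concern the noiseless problem. They do not analyze gradient descent, and they leave open the case in which neither factor in (1) is discrete.

### 1.1 Notations

We identify $v\in\mathbb R^n$ with $\sum_{j=0}^{n-1}v_jt^j$ modulo $t^n-1$. Thus $uv$ is circular convolution, $1$ is the unit impulse, and $t^jv$ is a shift of $v$. The integer vectors form the ring $\mathcal R=\mathbb Z[t]/(t^n-1)$.

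The reversal of $v$ is $\bar v_j=v_{-j}$, and its Fourier transform is $\hat v(\omega)=\sum_jv_je^{-2\pi \mathrm{i}j\omega/n}$. Reversal conjugates the Fourier transform. The vector $v$ is invertible when $\hat v$ has no zero, and we then write $u/v$. The Euclidean norm satisfies $\|v\|^2=n^{-1}\sum_\omega|\hat v(\omega)|^2$.

Positive constants $c,C,c_1,C_1,\dots$ depend only on the constant $K$ in (A-2). We always assume that $n$ exceeds such a constant.

## 2 Phase and magnitude of the filter

### General assumptions

Unless a statement says otherwise, we assume the following.

**(A-1)** $1/\kappa\le|\hat a(\omega)|\le1$ for all $\omega$.

**(A-2)** The input entries are independent copies of $b\xi$. Here $b$ is Bernoulli with parameter $\theta\in[1/n,1/2]$, and $\xi$ is an independent symmetric variable with variance $\sigma^2$. For all $s>0$,
$$\mathbb E e^{s\xi/\sigma}\le e^{Ks^2},\qquad \mathbb P(|\xi|\le s\sigma)\le Ks.$$

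**(A-3)** $\xi$ is integer-valued, $\sigma\le2^n$, and $\mathbb P(q\text{ divides }\xi)\le1/2$ for every prime $q$.

Assumption (A-1) bounds the condition number and fixes the scale only roughly. Assumptions (A-2) and (A-3) hold with a universal $K$ for Rademacher $\xi$. They also hold for the quantized Gaussian $\xi=\operatorname{sign}(g)\lceil2^\beta|g|\rceil$, where $g\sim\mathcal N(0,1)$, at every bit depth $0\le\beta<n$. In that case the divisibility condition holds because the probabilities of $|\xi|=1,2,\dots$ decrease.

The algorithms know $\theta$, $\sigma$, $\kappa$ and $K$. They read each observation to polynomially many bits, and running time is counted in bit operations. An algorithm **recovers $a$** if it outputs $u_1,\dots,u_p\in\mathbb Q^n$ such that $\sum_iu_iy_i=\pm t^ja$ exactly, for some $j$.

### 2.1 Recovering the phase

The first fact we need is that a few random inputs have no common divisor.

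**Lemma 1 (Coprimality).** *Let $\ell=2\lceil C\log n\rceil$ with $C$ large enough. Let $\mathcal E$ be the event that $x_1\mathcal R+\dots+x_\ell\mathcal R=\mathcal R$ and that all entries of $x_1,\dots,x_\ell$ have modulus at most $n\sigma$. Then $\mathbb P(\mathcal E)\ge1-1/n$.*

*Proof.* See Section 4.1.

**Theorem 2 (Exact phase modulo $\pi$).** *On $\mathcal E$, a deterministic algorithm does the following in time $\operatorname{poly}(n,\log\kappa)$.*

1. *It finds the least positive integer $\gamma$ for which $x_*=\sum_{i\le\ell}\gamma^ix_i$ is invertible. We write $y_*=\sum_{i\le\ell}\gamma^iy_i=ax_*$.*
2. *It computes $r_i=x_i/x_*$ exactly, for any requested channel whose entries have modulus at most $n\sigma$.*
3. *It computes bases of the lattices $x_*^{-1}\mathcal R$ and $x_*\mathcal R$, and the set of $2n$ signed shifts of $x_*/\bar x_*$.*

*Proof.* See Section 4.1.

The Fourier transform of $a/\bar a$ is $(\hat a/|\hat a|)^2$, and

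$$a/\bar a=(y_*/\bar y_*)\big/(x_*/\bar x_*). \tag{2}$$

So one of the $2n$ candidates gives the phase of $\hat a$ modulo $\pi$ at every frequency. Also, since $a=y_*/x_*$, finding a signed shift of $x_*$ is enough to recover $a$.

### 2.2 Estimating the magnitude

The magnitude appears in the second moments of the data.

**Lemma 3.** *Let $0<\varepsilon\le1/40$. From $C\varepsilon^{-2}\log n$ channels one can compute numbers $m(\omega)=m(-\omega)$ such that, with probability at least $1-1/n$,*

$$\big|\,m(\omega)/|\hat a(\omega)|-1\big|\le\varepsilon\qquad\text{for all }\omega. \tag{3}$$

*Proof.* See Section 4.1.

### 2.3 Testing a candidate

Our algorithms produce polynomially many candidates for $x_*$. The next test selects a correct one.

**Lemma 4.** *Assume $\mathcal E$ and (3). A nonzero $v\in\mathbb Q^n$ is a signed shift of $x_*$ if and only if*
$$vr_i\in\mathcal R\ \text{ for all } i\le\ell,\qquad\text{and}\qquad \max_\omega\frac{m(\omega)|\hat v(\omega)|}{|\hat y_*(\omega)|}\le1.2 .$$

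*Proof.* See Section 4.1.

## 3 Exact reconstruction of $a$

We can now state the main result.

**Theorem 5.** *Assume (A-1)–(A-3), and let $a$ be supported on at most $n/2$ cyclically consecutive positions, whose location need not be known. If*
$$p\ge C\kappa^6\log^4n,$$
*then a deterministic algorithm recovers $a$ in time $\operatorname{poly}(n,\kappa)$, with probability at least $0.9$ over the inputs.*

*Proof.* Shifting $a$ one way and all inputs the other way changes neither the data nor the law of the inputs. We may therefore assume that $a$ has degree less than $n/2$.

Apply Theorem 2 to the first $\ell$ channels. Apply Lemma 3 to a second group of channels, with $\varepsilon=c\kappa^{-3}\log^{-3/2}n$. For each of the $2n$ candidates in (2), multiply its Fourier transform by $m^2$. The correct candidate gives
$$F_\omega=m(\omega)^2\,\hat a(\omega)^2/|\hat a(\omega)|^2,\qquad |F_\omega-\hat a(\omega)^2|\le3\varepsilon .$$

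Theorem 6 below then returns the Fourier transform $\pm m\hat a/|\hat a|$ of a real filter $\tilde a$, with one global sign. Theorem 7 below, applied to a third group of channels, turns $\tilde a$ into $\pm x_*$.

We run these two steps on every candidate, discard runs that produce no output, and return an output that passes Lemma 4. The failure probability is at most $0.03+2/n$. ∎

The filter in Theorem 5 is an arbitrary real vector subject to the support and conditioning constraints. It may be symmetric, and it need not be generic or close to an impulse. The inputs have full length, so the convolution wraps around and the filter is not a polynomial greatest common divisor of the observations. The bound on $p$ is uniform in $\theta$ and in the bit depth.

### 3.1 Resolving the signs

Section 2 gives an approximation of $\hat a^2$, which leaves one unknown sign per frequency. We resolve these signs by continuing the square root through the complex plane. Finite support was used to resolve related ambiguities in [13, 23]. Here we need a worst-case polynomial-time method that tolerates an inverse polylogarithmic error.

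**Theorem 6 (Stable square root).** *Let $a$ satisfy (A-1) and have degree less than $n/2$. Suppose that*
$$|F_\omega-\hat a(\omega)^2|\le\frac{c}{\kappa^3\log n}\qquad\text{for all }\omega.$$
*In time $\operatorname{poly}(n,\kappa)$ one can select, for every $\omega$, the square root of $F_\omega$ nearest to $s\hat a(\omega)$, where $s\in\{\pm1\}$ does not depend on $\omega$.*

*Proof.* See Section 4.2.

### 3.2 From approximate to exact recovery

Rounding the deconvolved data would require an accuracy that depends on the bit depth. We avoid this by locating the zeros of the inputs.

**Theorem 7 (Refinement).** *Assume $\mathcal E$. Let $\tilde a$ be a real filter such that, for some $s\in\{\pm1\}$,*
$$\max_\omega\big|\hat a(\omega)/\hat{\tilde a}(\omega)-s\big|\le c\log^{-3/2}n .$$
*From $\tilde a$ and $C\log^4n$ fresh channels, one can compute $\pm x_*$ in time $\operatorname{poly}(n,\log\kappa)$, with probability at least $0.97$.*

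*Proof.* See Section 4.3.

### 3.3 Filters of full length

The support constraint can be removed in three situations. The first uses the filter distribution from the synthetic experiments of [17].

**Theorem 8.** *Assume (A-2) and (A-3). Let $a$ be uniform on the unit sphere and independent of the inputs. A deterministic polynomial-time algorithm recovers $a$ from $O(\log n)$ channels, with probability $1-O(1/n)$.*

For the second, let $h^+(d)$ be the class number of the maximal real subfield of the $d$-th cyclotomic field, and put $h_n=\max_{d\mid n}h^+(d)$.

**Theorem 9.** *Assume (A-1)–(A-3), and let $n$ be a prime power. A quantum algorithm recovers $a$ from $C\log^4n$ channels in time $\operatorname{poly}(n,\log\kappa,h_n)$, with probability at least $0.9$.*

Weber's conjecture, in its usual form, states that $h_n=1$ when $n$ is a power of two. It is needed only to conclude that this running time is polynomial in $n$ and $\log\kappa$. The proof adapts the short-generator attack of [5, 6], with (3) replacing the assumption that the generator is short.

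In the third situation the inputs are continuous and the filter is discrete.

**Theorem 10.** *Let $a=a'/D$ be invertible, where $D$ and the entries of $a'$ are integers of modulus at most $2^B$. Let $x$ have independent entries $bg$, with $g\sim\mathcal N(0,1)$ and $6\log n/n\le\theta\le1/2$. Given $B$ and the single channel $y=ax$, a deterministic algorithm finds $a$ up to scale and shift in time $\operatorname{poly}(n,B)$, with probability $1-O(1/n)$.*

*Proofs.* See Section 4.4.

Theorems 8 and 10 use precision more heavily than the other results, in the manner of [9]. The former relies on the exact value of $\|a\|$. The latter relies on the inputs being specified much more finely than the filter. Theorems 5 and 9 need neither property.

## 4 Proofs

Operations on rational lattices and subspaces are exact and take polynomial time, using Hermite normal forms and Gaussian elimination. The numerical comparisons below have margins, so polynomially many bits suffice for them.

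### 4.1 Proofs for Section 2

We use one result from algorithmic number theory.

**Lemma 11 (Gentry–Szydlo [12], Lenstra–Silverberg [15]).** *Let $v\in\mathbb Q^n$ be invertible. Given $v\bar v$ and a basis of $v\mathcal R$, one can compute a signed shift of $v$ in deterministic polynomial time.*

*Proof.* The main theorem of [15] concerns a finite abelian group $G$, an element $e\in G$ of order two, and an integral lattice on which $G$ acts by isometries with $e$ acting as $-1$. It gives a deterministic polynomial-time algorithm that finds a $G$-equivariant isometry from the standard lattice $\mathbb Z[G]/(e+1)$ onto the given lattice, whenever one exists.

Take $G=\{\pm t^j\}$ and $e=-1$, so that the standard lattice is $\mathcal R$. Give $v\mathcal R$ the inner product $\langle u,u'/(v\bar v)\rangle=\langle u/v,u'/v\rangle$. Multiplication by $v$ is an equivariant isometry from $\mathcal R$ onto it. Any such isometry sends $1$ to a vector of norm one, and these vectors are the $\pm t^jv$. ∎

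**Proof of Lemma 1.** Fix a maximal ideal $\mathfrak m$ of $\mathcal R$. Its residue field is finite, say of characteristic $q$. We first show that a single input $x$ satisfies

$$\mathbb P(x\in\mathfrak m)\le6/7. \tag{4}$$

Let $N$ count the entries of $x$ that are not divisible by $q$. It is binomial with a parameter $\theta'\in[1/(2n),1/2]$. Put $\pi_w=\mathbb P(N=w)$ and $\rho_w=\mathbb P(x\notin\mathfrak m\mid N=w)$.

Given $N=w+1$, set a uniformly chosen one of these entries to zero. Modulo $q$, the result has the conditional law of $x$ given $N=w$. The two vectors differ by $x_jt^j\notin\mathfrak m$, so they cannot both lie in $\mathfrak m$. Hence $\rho_w+\rho_{w+1}\ge1$. Since $\pi$ is unimodal,
$$2\,\mathbb P(x\notin\mathfrak m)\ge\sum_{w=0}^{n-1}\min(\pi_w,\pi_{w+1})=1-\max_w\pi_w .$$
Each parity of $N$ has probability at most $(1+(1-2\theta')^n)/2\le(1+e^{-1})/2<0.7$. This bounds $\max_w\pi_w$ and proves (4).

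By (A-2), the bound on the entries fails with probability at most $2n\ell e^{-n^2/(4K)}$.

For each $\omega$, the kernel of $v\mapsto\hat v(\omega)$ on $\mathcal R$ lies in a maximal ideal. By (4), the element $z=\sum_{i\le\ell/2}x_i\bar x_i$ is therefore invertible, except with probability $n(6/7)^{\ell/2}$. When $z$ is invertible and the entries are bounded,
$$|\mathcal R/z\mathcal R|=\prod_\omega\hat z(\omega)\le(\ell n^4\sigma^2)^n\le2^{Cn^2}.$$
By the Chinese remainder theorem, at most $Cn^2$ maximal ideals contain $z$.

If $x_1,\dots,x_\ell$ generate a proper ideal, one of these maximal ideals contains all of the last $\ell/2$ inputs. By independence and (4), this has probability at most $Cn^2(6/7)^{\ell/2}$. The three failure probabilities sum to at most $1/n$. ∎

**Proof of Theorem 2.**

*Step 1: An invertible combination.* On $\mathcal E$, for each $\omega$ the polynomial $\sum_{i\le\ell}\gamma^i\hat x_i(\omega)$ in $\gamma$ is nonzero. It has at most $\ell-1$ nonzero roots, so some $\gamma\in\{1,\dots,n\ell\}$ works at all frequencies.

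There is a known $H=2^{O(n)}$, with $H\ge n^2\sigma$, that bounds $\|x_*\|_1$ for all these $\gamma$. If $x_*$ is invertible, then $\Delta=\prod_\omega\hat x_*(\omega)$ is a nonzero integer with $|\Delta|\le H^n$. In that case $\min_\omega|\hat y_*(\omega)|\ge H^{-n}/\kappa$. Otherwise this minimum is zero. We can therefore test each $\gamma$ numerically.

*Step 2: Exact ratios.* By Cramer's rule, $r_i=y_i/y_*$ has entries in $\Delta^{-1}\mathbb Z$. Data accurate to $O(n^2+\log\kappa)$ bits give these entries with error less than $H^{-2n}/2$. Continued fractions then give them exactly.

*Step 3: The quotient by the reversal.* On $\mathcal E$,
$$I:=\sum_{i\le\ell}r_i\mathcal R=x_*^{-1}\mathcal R .$$
We can thus compute the lattices
$$\{v:vI\subseteq\mathcal R\}=x_*\mathcal R,\qquad \{v:vI\subseteq\bar I\}=(x_*/\bar x_*)\mathcal R .$$
The product of $x_*/\bar x_*$ with its reversal is $1$. Lemma 11 therefore returns a signed shift of $x_*/\bar x_*$. ∎

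**Proof of Lemma 3.** We have $\mathbb E|\hat x_i(\omega)|^2=n\theta\sigma^2$. Since $n\theta\ge1$,
$$\mathbb E|\hat x_i(\omega)|^4\le3(n\theta\sigma^2)^2+n\theta\,\mathbb E\xi^4\le C(n\theta\sigma^2)^2 .$$
Average $|\hat y_i(\omega)|^2/(n\theta\sigma^2)$ over $C\varepsilon^{-2}$ channels. By Chebyshev's inequality, the average is within relative error $\varepsilon/2$ of $|\hat a(\omega)|^2$ with probability at least $3/4$.

Let $m(\omega)^2$ be the median of $C\log n$ independent such averages. Hoeffding's inequality and a union bound over $\omega$ give (3). ∎

**Proof of Lemma 4.** A signed shift of $x_*$ passes the test, with maximum at most $1+\varepsilon$.

Conversely, suppose that $v$ passes, and put $u=v/x_*$. Then $ux_i\in\mathcal R$ for all $i\le\ell$, so $u\in\mathcal R$ on $\mathcal E$. Moreover, at every frequency,
$$|\hat u|=|\hat a||\hat v|/|\hat y_*|\le1.2/(1-\varepsilon)<1.3 .$$
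Thus $u$ is a nonzero integer vector with $\|u\|^2<2$, which forces $u=\pm t^j$. ∎

### 4.2 Proof of Theorem 6

We use the following consequence of Beurling's projection theorem and the two-constants theorem [11, Chapter III]. Let $f$ be analytic near the disk $|z|\le R$, where $R>1$. Suppose that $|f|\le M$ on the disk, and that $\min_{|z|=r}|f(z)|\le\eta\le M$ for every $r\in[1,R]$. Then

$$|f(0)|\le\eta^\mu M^{1-\mu},\qquad \mu=\frac2\pi\arcsin\frac{R-1}{R+1}. \tag{5}$$

For $R=14$ we have $\mu>2/3$, because $13/15>\sqrt3/2$.

**Step 1: Extend to a strip.** Put $f(z)=\sum_ja_je^{-2\pi\mathrm ijz/n}$, and let $M_0=\sup_{\mathbb R}|f|$. After its frequencies are centered, $f$ has exponential type at most $\pi/2$. Every real point is within $1/2$ of an integer, where $|f|\le1$. Bernstein's inequality gives $M_0\le1+\pi M_0/4$, so $M_0<5$.

A polynomial of degree less than $n$ in $e^{-2\pi\mathrm iz/n}$ is bounded by $e^{2\pi|\operatorname{Im}z|}$ times its supremum on $\mathbb R$. Together with Cauchy's estimate, this gives $|f|,|f'|\le C_1$ on the strip $|\operatorname{Im}z|\le15$.

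Let $F(z)$ be the polynomial of degree less than $n$ in $e^{-2\pi\mathrm iz/n}$ that interpolates the values $F_\omega$. The function $f^2$ is also a polynomial of degree less than $n$. Interpolation at the $n$-th roots of unity has Lebesgue constant $O(\log n)$.

Fix $\eta=c_1\kappa^{-3/2}$, with $c_1<1$ and $c_1^2C_1<1$. If the constant $c$ in the statement is small enough, then

$$|F-f^2|\le\eta^2/100\qquad\text{on the strip}. \tag{6}$$

**Step 2: Join consecutive frequencies.** Fix an integer $\omega$. Some circle $|z-\omega|=r$, with $1\le r\le14$, has $|f|>\eta$ at all its points. Otherwise (5) would give
$$1/\kappa\le|f(\omega)|\le\eta^{2/3}C_1^{1/3}<1/\kappa .$$

Both $\omega$ and $\omega+1$ lie in the closed disk bounded by this circle, and both lie in the open set $\{|f|>\eta\}$. By the maximum principle, every component of that set is unbounded. Each of the two points can therefore be joined to the circle within the set. Stopping each path when it first meets the circle, we obtain a path from $\omega$ to $\omega+1$ inside $|z-\omega|\le14$ on which $|f|>\eta$.

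**Step 3: Propagate the root.** Place a square grid of mesh $1/\lceil200C_1/\eta\rceil$ on $[-15,n+15]\times[-15,15]$. It contains the integers $0,\dots,n-1$. Call two vertices adjacent if they belong to a common cell. Keep the vertices where $|F|\ge\eta^2/2$.

The function $f$ varies by at most $\eta/100$ on a cell. By (6), all corners of every cell met by a path from Step 2 are kept. Hence $0,\dots,n-1$ lie in one connected component of the kept graph.

At a kept vertex, $|f|\ge0.7\eta$. The square root $g$ of $F$ nearest to $f$ satisfies $|g+f|\ge|f|$, so
$$|g-f|\le|F-f^2|/|f|\le\eta/70 .$$
At adjacent kept vertices $z,z'$, it follows that $|g(z)-g(z')|\le\eta/25$ and $|g(z)+g(z')|\ge\eta$.

Choose either root at $0$. Traverse the component, choosing at each new vertex the root nearest to the one at its parent. The result is $g$ everywhere or $-g$ everywhere. The grid has $O(n\kappa^3)$ vertices, which gives the running time. ∎

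### 4.3 Proof of Theorem 7

Put $k=\theta n$ and $u_i=x_i/\sigma$. Write $h^\perp$ for the vector $h$ with its zeroth entry set to zero.

**Lemma 12.** *Take $M=\lceil C\log^3n\rceil$ independent inputs, and let $Z^*=\{(i,j):u_{ij}=0\}$. With probability at least $1-n^{-2}$,*

$$\sum_{(i,j)\in Z^*}(hu_i)_j^2\ge\frac{Mk}8\|h^\perp\|^2\qquad\text{for all }h\in\mathbb R^n. \tag{7}$$

*Proof.* The contribution of channel $i$ depends only on $h^\perp$. Let $A_i\succeq0$ be its matrix on the $(n-1)$-dimensional space of such vectors. Independence of the entries gives $\mathbb EA_i=(1-\theta)k\,\mathrm{Id}$. Also,
$$\|A_i\|\le\max_\omega|\hat u_i(\omega)|^2\le\|u_i\|_1^2 .$$

Except with probability $n^{-11}$, the support of $u_i$ has size at most $Ck\log n$. Given the support, the sub-Gaussian tail bound applies to each $\hat u_i(\omega)$. Hence $\|A_i\|\le L:=Ck\log^2n$, except with probability $n^{-10}$.

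Since $\mathbb E\|A_i\|^2\le Cn^4$, the Cauchy–Schwarz inequality shows that $A_i\mathbf 1\{\|A_i\|\le L\}$ has mean at least $(k/4)\,\mathrm{Id}$.

The matrix Chernoff bound [19] applies to independent positive semidefinite matrices of norm at most $L$ and dimension at most $n$. If their sum has mean at least $\nu\,\mathrm{Id}$, then its least eigenvalue is below $\nu/2$ with probability at most $ne^{-\nu/(8L)}$. Apply it to the truncated matrices with $\nu=Mk/4$. ∎

**Step 1: The iteration.** Put $\varphi=a/\tilde a$ and $w_i=y_i/(\sigma\tilde a)=\varphi u_i$. Then $\|\varphi^\perp\|\le c\log^{-3/2}n$, and $0.9\le\|q\varphi\|\le1.1$ for every unit vector $q$.

Set $q_0=1$, $\tau_s=2^{-s}c_2/\log n$ and $T=\lceil3\log_2n\rceil$. In round $s=0,\dots,T$, take $M$ fresh channels and define
$$Z_s=\{(i,j):|(q_sw_i)_j|\le\tau_s\}.$$
Let $q_{s+1}$ be a unit vector that minimizes $\sum_{Z_s}(qw_i)_j^2$ up to an additive error $n^{-10}$. This is an eigenvector computation.

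**Step 2: Contraction.** For a large constant $C_2$, we show inductively that

$$\|(q_s\varphi)^\perp\|\le\frac{\tau_s}{C_2\sqrt{\log n}}. \tag{8}$$

We choose $C_2$ first, then $c_2$, and finally $c$ so that (8) holds for $s=0$.

Assume (8) and condition on the earlier rounds. Except with probability $2n^{-2}+2^{-s}/100$, the new batch has three properties.

- It satisfies (7), by Lemma 12.
- It satisfies $|((q_s\varphi)^\perp u_i)_j|\le\tau_s/2$ for all $i,j$. This follows from (8), the sub-Gaussian bound in (A-2), and a union bound.
- It satisfies $\sum_{i,j}u_{ij}^2\mathbf 1\{|u_{ij}|\le2\tau_s\}\le100\cdot2^sMkK(2\tau_s)^3$. This follows from the small-ball bound in (A-2) and Markov's inequality.

The zeroth entry of $q_s\varphi$ has modulus at least $0.8$. The second property therefore gives $Z^*\subseteq Z_s$, and also $|u_{ij}|\le2\tau_s$ on $Z_s$.

Compare $q_{s+1}$ with the unit vector $\varphi^{-1}/\|\varphi^{-1}\|$. The latter maps each $w_i$ to $\lambda u_i$, with $0<\lambda\le1.1$. The first and third properties give
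$$\frac{Mk}8\|(q_{s+1}\varphi)^\perp\|^2\le\sum_{Z_s}(q_{s+1}w_i)_j^2\le1.21\sum_{Z_s}u_{ij}^2+n^{-10}\le CMk\,\tau_0\tau_{s+1}^2 .$$
Since $\tau_0=c_2/\log n$, a small enough $c_2$ yields (8) for $s+1$.

**Step 3: Exact solution.** In the last batch, the probability that some nonzero entry has modulus at most $2\tau_T$ is at most $2KMn\tau_T\le1/n$. Outside this event, $Z_T=Z^*$. Except with probability $1/n$, Theorem 2 also supplies the exact ratios $r_i$ for this batch.

Solve the rational linear system
$$(vr_i)_j=0,\qquad(i,j)\in Z_T .$$
Since $vr_i=(v/x_*)x_i$, inequality (7) shows that the solutions are exactly the multiples of $x_*$.

On $\mathcal E$, the entries of $x_1,\dots,x_\ell$ have greatest common divisor one. Scale $v$ so that the entries of $vr_1,\dots,vr_\ell$ are integers with greatest common divisor one. Then $v=\pm x_*$.

The total failure probability is at most $0.02+O(1/n)$, and we used $(T+1)M=O(\log^4n)$ channels. ∎

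### 4.4 Proofs for Section 3.3

Two of the proofs use a standard integer-relation argument, stated as Lemma 13 in Appendix A.

**Proof of Theorem 8.** We have $|\hat a(\omega)|\le\sqrt n$. The real part of each $\hat a(\omega)$ has density bounded by a universal constant. Hence $a/n$ satisfies (A-1) with $\kappa=n^3$, with probability $1-O(1/n)$. Theorem 2 then applies to the rescaled data.

Condition on inputs in $\mathcal E$. They determine $x_*$, and $a$ is still uniform. Put $A=x_*\bar x_*$. For $w=\bar w\in\mathcal R$ and $e\in\mathbb Z$, the identity $\|a\|=1$ gives

$$\langle y_*\bar y_*,w\rangle-e=\langle a,(Aw-e)a\rangle. \tag{9}$$

The left side is a known linear form in $e$ and the free coordinates of $w$. It vanishes on the rank-one group $W=\{(w,e):Aw=e\}$. By Cramer's rule, $W$ contains a nonzero vector of norm $2^{O(n^2)}$.

Outside $W$, the right side of (9) is $a^\top Qa$ for a nonzero symmetric integer matrix $Q$. Such a matrix has an eigenvalue of modulus at least one. Write $a=g/\|g\|$ with $g$ standard Gaussian. For every $\eta>0$,
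$$\mathbb P(|a^\top Qa|\le\eta)\le\mathbb P(\|g\|^2>\eta^{-1/2})+\mathbb P(|g^\top Qg|\le\eta^{1/2}).$$
The first term is at most $n\eta^{1/2}$. For the second, condition on the coordinates of $g$ along the other eigenvectors. A $\chi_1^2$ variable puts mass $O(\sqrt\delta)$ on any interval of length $\delta$, so this term is $O(\eta^{1/4})$. The probability is therefore at most $Cn\eta^{1/4}$.

Lemma 13 now finds the span of $W$, and hence $A^{-1}=w/e$, with failure probability at most $1/n$. We know a basis of $x_*^{-1}\mathcal R$, and the product of $x_*^{-1}$ with its reversal is $A^{-1}$. Lemma 11 gives a signed shift of $x_*^{-1}$. ∎

**Proof of Theorem 9.** For $d\mid n$, let $\zeta=e^{-2\pi\mathrm i/d}$ and $\mathcal O_d=\mathbb Z[\zeta]$. For nonzero $\alpha\in\mathbb Q(\zeta)$, let $\operatorname{Log}\alpha$ list the logarithms of the moduli of its embeddings, one for each conjugate pair. We use two published results.

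- Bounded-error quantum polynomial-time algorithms compute generators of $\mathcal O_d^\times$ and a generator of a given principal ideal [4, 8]. Their outputs are products of powers of field elements, with polynomial description length. The logarithms and arguments of their embeddings can thus be evaluated to polynomially many bits.
- Let $d$ be a prime power, and put $\beta_j=(\zeta^j-1)/(\zeta-1)$ for $1<j<d/2$ with $j$ coprime to $d$. The vectors $\operatorname{Log}\beta_j$ form a basis of a sublattice $\Lambda$ of $\operatorname{Log}\mathcal O_d^\times$, of index $h^+(d)$. Every vector of the dual basis has squared norm $O(d^{-1}\log^3d)$ [6, Section 2 and Theorem 3.1]. For $d\le4$ both lattices are zero.

Apply Theorem 2, and apply Lemma 3 with $\varepsilon=c\log^{-3/2}n$.

*Step 1: One cyclotomic component.* Let $\alpha$ be the image of $x_*$ under $t\mapsto\zeta$. Its embeddings are the values $\hat x_*(\omega)$ at the frequencies of order $d$. The numbers $\log(|\hat y_*(\omega)|/m(\omega))$ therefore form a vector $\lambda$ with $\|\lambda-\operatorname{Log}\alpha\|_\infty\le2\varepsilon$.

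From $x_*\mathcal R$ we know $\alpha\mathcal O_d$, so we can compute a generator $\alpha'$ of this ideal. We can also list units $u$ representing all cosets of $\Lambda$. To do so, multiply unit generators until no new coset appears. Cosets are distinguished by their coordinates in the basis of $\Lambda$, taken modulo one. These coordinates are multiples of $1/h^+(d)$, and $h^+(d)\le2^{\operatorname{poly}(d)}$ by Minkowski's bound.

For each $u$, take the inner products of $\operatorname{Log}(\alpha'/u)-\lambda$ with the dual basis. Round them to integers $n_j$, and form
$$\alpha''=\alpha'u^{-1}\prod_j\beta_j^{-n_j}.$$
When $u$ represents the coset of $\alpha'/\alpha$, the error in each inner product is at most
$$2\varepsilon\sqrt d\cdot O(d^{-1/2}\log^{3/2}d)<1/4 .$$
For that $u$, we get $\operatorname{Log}\alpha''=\operatorname{Log}\alpha$.

Keep any $\alpha''$ with $\|\operatorname{Log}\alpha''-\lambda\|_\infty\le0.1$, and consider the unit $\rho=\alpha''/\alpha$. Every conjugate of the algebraic integer $\rho\bar\rho-1$ has modulus at most $e^{0.4}-1<1$. Hence $\rho\bar\rho=1$, and $\rho$ is a root of unity by Kronecker's theorem. In particular $\alpha''$ has polynomial size, and rounding gives its coefficients exactly.

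*Step 2: Assemble the components.* Fix one of the $2n$ candidates $\psi$ for $x_*/\bar x_*$. In each component, at most two root-of-unity multiples $v_d$ of $\alpha''$ satisfy $v_d/\bar v_d=\psi(\zeta)$.

Since $n$ is a prime power, it has at most $1+\log_2n$ divisors. The Chinese remainder theorem over $\mathbb Q$ therefore gives at most $2n$ vectors for each $\psi$. For the correct $\psi$, one of them is $x_*$. Lemma 4 selects a signed shift of $x_*$ from the list. ∎

**Proof of Theorem 10.** For $T\subseteq\mathbb Z/n\mathbb Z$, let $V_T=\operatorname{span}\{t^ja:j\in T\}$. Condition on the support $S$ of $x$, and put $W=\mathbb Z^n\cap V_S^\perp$.

Consider the adjugate of the circulant matrix of $a'$. Its rows with indices outside $S$ lie in $W$, span $V_S^\perp$, and have norm at most $(\sqrt n\,2^B)^n$. For an integer vector $w\notin W$, the variable
$$\langle w,y\rangle=\sum_{j\in S}x_j\langle w,t^ja\rangle$$
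is Gaussian with standard deviation at least $2^{-B}$. Also, the entries of $x$ are bounded by $n$ except with probability $O(1/n)$. Lemma 13 therefore computes $V_S$ with probability $1-O(1/n)$.

The shifts of $a$ are linearly independent, so $V_T\cap t^sV_S=V_{T\cap(S+s)}$. Start from $U=V_S$. For $s=0,\dots,n-1$, replace $U$ by $U\cap t^sV_S$ whenever this intersection is nonzero. Every intermediate space is some $V_T$, so its reduced echelon basis has polynomial size.

At the end, $U=V_T$, where $T$ is contained in or disjoint from each $S+s$. If $T$ contains distinct $j$ and $j'$, then $S$ is invariant under the shift by $j-j'$.

For each nonzero shift $s$, there are at least $n/3$ disjoint pairs $\{j,j+s\}$. Each pair has exactly one element in $S$ with probability $2\theta(1-\theta)\ge\theta$. The probability that $S$ is invariant under some nonzero shift, which includes the case $S=\emptyset$, is thus at most $ne^{-\theta n/3}\le1/n$. Outside this event $T$ is a singleton, and $U$ is spanned by a shift of $a$. ∎

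## 5 Conclusions and Outlook

For quantized inputs, polylogarithmically many channels suffice for exact blind deconvolution in polynomial time, even at constant density. This holds for every well-conditioned filter with at most $n/2$ taps, and for a random unit filter of full length. For the first class, arithmetic supplies the phase modulo $\pi$, so the second moments need only be estimated roughly. Analytic continuation then supplies the remaining signs.

Three questions remain. For an arbitrary filter of full length, our method is quantum and its running time depends on a class number, so a classical replacement is missing. We do not treat a real filter together with unquantized Gaussian amplitudes. Finally, the exact ratios in Theorem 2 require exponentially small noise, and we do not know whether so few channels suffice under inverse polynomial noise.

## References

[1] A. Andoni, D. Hsu, K. Shi, X. Sun. Correspondence retrieval. COLT, 2017.

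[2] A. Auddy, M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.

[3] J.-F. Biasse, T. Espitau, P.-A. Fouque, A. Gélin, P. Kirchner. Computing generator in cyclotomic integer rings. EUROCRYPT, 2017.

[4] J.-F. Biasse, F. Song. Efficient quantum algorithms for computing class groups and solving the principal ideal problem in arbitrary degree number fields. SODA, 2016.

[5] P. Campbell, M. Groves, D. Shepherd. Soliloquy: a cautionary tale. ETSI Quantum-Safe Crypto Workshop, 2014.

[6] R. Cramer, L. Ducas, C. Peikert, O. Regev. Recovering short generators of principal ideals in cyclotomic rings. EUROCRYPT, 2016.

[7] I. Diakonikolas, D. Kane. Non-Gaussian component analysis via lattice basis reduction. COLT, 2022.

[8] K. Eisenträger, S. Hallgren, A. Kitaev, F. Song. A quantum algorithm for computing the unit group of an arbitrary degree number field. STOC, 2014.

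[9] D. Gamarnik, I. Zadik. High dimensional linear regression using lattice basis reduction. NeurIPS, 2018.

[10] S. Garg, C. Gentry, S. Halevi. Candidate multilinear maps from ideal lattices. EUROCRYPT, 2013.

[11] J. Garnett, D. Marshall. *Harmonic Measure*. Cambridge University Press, 2005.

[12] C. Gentry, M. Szydlo. Cryptanalysis of the revised NTRU signature scheme. EUROCRYPT, 2002.

[13] M. Hayes, J. Lim, A. Oppenheim. Signal reconstruction from phase or magnitude. *IEEE Trans. Acoust. Speech Signal Process.* 28, 1980.

[14] A. K. Lenstra, H. W. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.* 261, 1982.

[15] H. W. Lenstra, A. Silverberg. Lattices with symmetry. *J. Cryptology* 30, 2017.

[16] Y. Li, Y. Bresler. Multichannel sparse blind deconvolution on the sphere. arXiv:1805.10437.

[17] Q. Qu, X. Li, Z. Zhu. A nonconvex approach for exact and efficient multichannel sparse blind deconvolution. NeurIPS, 2019. arXiv:1908.10776.

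[18] L. Shi, Y. Chi. Manifold gradient descent solves multi-channel sparse blind deconvolution provably and efficiently. arXiv:1911.11167.

[19] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[20] L. Wang, Y. Chi. Blind deconvolution from multiple sparse inputs. *IEEE Signal Process. Lett.* 23, 2016.

[21] W. Wang, B. Guo, Z. Yang, S. Chen, J. Shi. Jointly sparse blind deconvolution via Riemannian optimization. arXiv:2608.04465.

[22] I. Zadik, M. J. Song, A. Wein, J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. COLT, 2022.

[23] S. Zhou, G. Giannakis. Finite-alphabet based channel estimation for OFDM and related multicarrier systems. *IEEE Trans. Commun.* 49, 2001.

## Appendix A: A useful lemma for Theorems 8 and 10

Arguments of the following kind appear in [1, 9, 22]. We include a proof of the form used above.

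**Lemma 13 (Integer relations).** *Let $z\in\mathbb R^d$ be random, let $H\ge2$, and let $W$ be a fixed subgroup of $\mathbb Z^d$. Assume that:*

- *the vectors of $W$ of norm at most $H$ span $\operatorname{span}W$;*
- *$\langle w,z\rangle=0$ for all $w\in W$;*
- *$\mathbb P(|\langle w,z\rangle|\le\eta)\le H\eta^{1/4}$ for all $w\in\mathbb Z^d\setminus W$ and all $\eta>0$.*

*Then one can compute $\operatorname{span}W$ from $z$ and $H$, with probability at least $1-1/H$, in time polynomial in $d$, $\log H$ and $\log(2+\|z\|)$.*

*Proof.* Put $H'=2^dH$. Choose an integer $N$ of polynomial bit length such that
$$(2H'+1)^d\,H\,(2H'/N)^{1/4}\le1/H .$$
Take a rational $\tilde z$ with $\|\tilde z-z\|\le1/N$. Apply the LLL algorithm to the lattice of vectors $(w,N\langle w,\tilde z\rangle)$, where $w\in\mathbb Z^d$.

Let $r$ be the rank of $W$. The lattice contains $r$ independent vectors of norm at most $2H$. By [14, Proposition 1.12], the first $r$ vectors of the reduced basis have norm at most $2^{(d-1)/2}\cdot2H\le H'$.

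Any lattice vector of norm at most $H'$ has $\|w\|\le H'$ and $|\langle w,z\rangle|\le2H'/N$. By a union bound, all such $w$ lie in $W$, except with probability $1/H$. Outside that event, the first $d$ coordinates of the reduced basis vectors of norm at most $H'$ span $\operatorname{span}W$. ∎
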